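# Signed and Binary Diverse Multiplex Networks of Growing Dimension: Minimax Rates and a Factor-$K$ Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signed or binary multiplex networks with $n$ nodes and a polynomial number $L$ of layers. Each layer is a generalized random dot product graph embedded in one of a fixed number of unknown incoherent subspaces, whose dimension $K$ may be as large as $O(\sqrt n)$. If expected degrees are at most $d$, we estimate the probability tensor with squared error $O\big((d/n)(nK+LK^2)\log^3 n\big)$, with no condition on signal strength. The cost of a parameter is thus the edge density rather than the largest edge probability, which can be $K$ times greater.

For well-conditioned layers with comparable degrees, this bound and matching lower bounds determine the number of edges needed for consistent estimation, up to $\log^3 n$. It is $n+LK$ for binary networks and, in the worst case, $nK+LK^2$ for signed ones. If the groups of layers are also balanced and separated, the same number of edges gives perfect clustering and subspace estimates with the minimax rate. The estimators use exhaustive search.

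## I. Introduction

### A. The signed diverse multiplex model

Consider $L$ undirected graphs without self-loops on the nodes $[n]$. A label function $s:[L]\to[M]$ divides the layers into groups, and
$$P^{(l)}=U^{(m)}Q^{(l)}(U^{(m)})^T\in[-1,1]^{n\times n},\qquad m=s(l).\tag{1}$$
Here $U^{(m)}$ has $K_m$ orthonormal columns and $Q^{(l)}$ is symmetric. The observations $A^{(l)}(i,j)=A^{(l)}(j,i)$, $i<j$, $l\in[L]$, are independent. Each equals $\operatorname{sign}P^{(l)}(i,j)$ with probability $|P^{(l)}(i,j)|$, and zero otherwise. We write $\mathbf P$ and $\mathbf A$ for the tensors with these layers.

This is the DIMPLE-SGRDPG model of Pensky [1]. We call it *binary* if $\mathbf P\ge0$. The binary case is the model of [2], and it contains the generalized random dot product graph [4] and the common subspace model [5].

### B. How many edges does the model require?

One reason for introducing signs in [1] is that nonnegativity is hard to reconcile with $K$ singular values of the same order. The available sufficient conditions [6] rely on a dominant leading eigenvalue.

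If the constraint is this severe, the binary model should be statistically smaller than the signed one. Counting parameters does not detect any difference, since both models have of order $nK+LK^2$ of them. We show that there is a difference, and that it equals a factor of $K$ up to logarithms. In particular, a well-conditioned binary network can be learned from far fewer edges than it has parameters.

### C. Existing results and technical challenges

Existing guarantees are stated through $\rho=\max|P^{(l)}(i,j)|$. The layerwise method of [1] requires $n\rho\gg\log n$. Its sequel [3] pools the layers and requires $\rho n\sqrt L$ and $\rho n\min(n,L)$ to exceed powers of $\log n$. Methods based on sums of squared adjacency matrices [7], [8] have the same dependence on $\sqrt L$. For two-block models, [9] shows that the information-theoretic threshold is governed by $\rho nL$ instead.

With Gaussian noise of constant variance, the risk of estimating a low-rank tensor is the variance times the number of parameters [10]. For model (1), the analogous union bound gives $\rho(nK+LK^2)$, up to logarithms. This is wasteful when $K$ grows. In a well-conditioned binary network with degrees of order $d$, one necessarily has $\rho\gtrsim Kd/n$ (Remark 1).

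For a single matrix, $\rho$ can be replaced by $d/n$ using spectral norm bounds for inhomogeneous random matrices [12]. Applying these bounds to an unfolding of the tensor loses polynomial factors in $L$. Bounds on the tensor spectral norm [13], [14] control rank-one test tensors, whereas here all tests of multilinear rank $(K,K,L)$ must be controlled together. The main difficulty is that these tests have more parameters than the network has edges.

### D. Our contributions

Throughout, $M$ is fixed, $K=O(\sqrt n)$, $L$ is at most polynomial in $n$, and the subspaces are incoherent.

1. We replace $\rho$ by $d/n$ in the risk bound, with no assumption on singular values or on the separation of groups (Theorem 1). The main tool is a new covering bound for low-rank tensors.

2. Suppose the nonzero singular values are of order $\lambda$ and the groups are balanced and separated. We obtain perfect clustering and the minimax subspace rate as soon as
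$$\lambda^2/d\ \gtrsim\ (1/L+K/n)\log^3n$$
(Theorem 2).

3. We prove matching lower bounds for estimation across the range $d/\sqrt K\lesssim\lambda\lesssim d$, for $K$ a power of two and $d\le n/(2K)$ (Theorem 3). The two ends of this range give the gap between binary and signed networks (Corollary 1).

These are statistical limits. Our procedures take the model constants as input and do not run in polynomial time. Already for $K=2$, the low-degree bound of [9] suggests that no polynomial-time method covers the whole range.

### E. Notations and organization of the paper

The spectral norm, Frobenius norm and largest Euclidean row norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. The entrywise inner product of tensors is $\langle\cdot,\cdot\rangle$, and $\langle\cdot,\cdot\rangle_0$ omits the diagonal of every layer. We write $[X^{(l)}]_l$ for horizontal concatenation, $X_I$ for the rows of $X$ in $I$, and $X^+$ for the pseudoinverse. Put $\Pi_m=U^{(m)}(U^{(m)})^T$.

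"With high probability" means with probability at least $1-n^{-\tau}$, where $\tau$ is any fixed constant. The constants $c,C>0$ may depend on $\tau$ and on the constants in the assumptions, but not on $n,L,K,d,\lambda$. All statements are for sufficiently large $n$.

Section II constructs the estimators and Section III states their guarantees. Proofs are in the Appendix.

## II. Clustering and estimation techniques

### A. Assumptions

**A1.** $M$ is fixed, $K_m\le K$, $K^2\le C_0n$ and $L\le n^{\tau_0}$.

**A2.** $\|U^{(m)}\|_{2,\infty}^2\le\nu:=\mu K/n$ for every $m$.

**A3.** $\sum_j|P^{(l)}(i,j)|\le d\le n$ for every $i$ and $l$.

**A4.** $K_m=K$, and $\lambda\le\sigma_K(P^{(l)})\le\sigma_1(P^{(l)})\le\kappa\lambda$ for every $l$.

**A5.** Group $m$ has $L_m\ge\gamma L$ layers, and $\|\sin\Theta(U^{(m)},U^{(m')})\|_F^2\ge\gamma K$ for $m\ne m'$.

Here $C_0,\tau_0,\mu,\kappa,\gamma$ are positive constants. Estimation of $\mathbf P$ uses only A1–A3. The degree $d$ may tend to zero, and A3–A4 imply $\lambda\le d$.

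### B. A small family of tests

For a tensor $\mathbf G$, define the norm
$$\|\mathbf G\|_\diamond^2=\sum_l\max_\omega\sum_{i,j}\omega(i,j)\,G^{(l)}(i,j)^2,$$
where $\omega$ ranges over nonnegative matrices with row and column sums at most one. Choosing $\omega$ to be $|P^{(l)}|/d$, the identity, or the constant $1/n$ gives
$$\sum_{l,i,j}|P^{(l)}(i,j)|\,G^{(l)}(i,j)^2\le d\|\mathbf G\|_\diamond^2,\qquad \|\operatorname{diag}\mathbf G\|_F\le\|\mathbf G\|_\diamond,\qquad \|\mathbf G\|_F\le\sqrt n\,\|\mathbf G\|_\diamond.\tag{2}$$
The norm is unchanged by transposing layers, and
$$|G^{(l)}(i,j)|\le r_l(i)\ \text{ for all }l,i,j\quad\Longrightarrow\quad\|\mathbf G\|_\diamond^2\le\sum_{l,i}r_l(i)^2.\tag{3}$$

Let $\mathcal T_k$ be the set of tensors with layers $VB^{(l)}W^T$, where $V,W\in\mathbb R^{n\times k}$ and
$$\|V\|\le1,\qquad\|W\|\le1,\qquad\|W\|_{2,\infty}^2\le\nu,\qquad\sum_l\|B^{(l)}\|_F^2\le1.$$
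By (3), every $\mathbf G\in\mathcal T_k$ has $\|\mathbf G\|_\diamond\le\sqrt\nu$.

A direct union bound charges the variance $d\nu$ to every parameter. We avoid this by separating the localized part of a subspace, which has a short description, from the remainder, which produces little variance.

Call a matrix $X$ *$(\eta,\delta)$-flat* if, for every $u$, one can write $Xu=x+y$ with $\|x\|_\infty\le\eta\|u\|$ and $\|y\|\le\delta\|u\|$.

**Lemma 1.** *Let $\eta>0$ and $0<\delta\le1$. The set $\{V\in\mathbb R^{n\times k}:\|V\|\le1\}$ can be divided into at most*
$$\exp\{Ck\eta^{-2}\log n+Ck^2\delta^{-2}\log(2k/\delta)\}$$
*cells so that the difference of two members of a cell is $(2\eta,3\delta)$-flat.*

Put $J=\lceil\log_2n\rceil$ and $\eta_a=2^{-a}\sqrt\nu$.

**Lemma 2.** *Let A1 hold and fix $\alpha\in(0,1)$. For each $k\le2K$ there are finite sets of tensors $\mathcal G_{k,1},\dots,\mathcal G_{k,J}$ with the following properties.*

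*(i) Every $\mathbf g\in\mathcal G_{k,a}$ has $\|\mathbf g\|_\diamond\le15\eta_a$. For a constant $C_\alpha\ge1$,*
$$\log|\mathcal G_{k,a}|\le h_{k,a}:=C_\alpha k\big[(1+L\nu)\eta_a^{-2}+K\log^2n\big]\log n.$$

*(ii) For every $\mathbf G\in\mathcal T_k$ there are $\mathbf g_a\in\mathcal G_{k,a}$ with $\|\mathbf G-\sum_a\mathbf g_a\|_F\le\alpha\sqrt{k/K}$.*

The proofs use the energy argument of Frieze and Kannan [15] and the perceptron approach to covering numbers [16].

### C. Estimating the probability tensor

Algorithm 1 is a minimum distance estimator in the sense of Yatracos [17]. Each level of the chain is truncated separately, an idea also used in robust mean estimation [18].

**Algorithm 1.** *Input:* $\mathbf A$ and a class $\mathcal P$ of tensors of the form (1) satisfying A1–A3.

1. Take the sets of Lemma 2 with $\alpha=1/(8M)$, and put $v_a=225\,d\eta_a^2$.
2. For $\mathbf g\in\mathcal G_{k,a}$, obtain $\bar{\mathbf g}$ by truncating its entries at $\pm\sqrt{v_a/h_{k,a}}$.
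3. Return any $\widehat{\mathbf P}\in\mathcal P$ such that
$$|\langle\mathbf A-\widehat{\mathbf P},\bar{\mathbf g}\rangle_0|\le6\sqrt{v_ah_{k,a}}\quad\text{for all }k\le2K,\ a\le J,\ \mathbf g\in\mathcal G_{k,a}.\tag{4}$$
If there is none, return an arbitrary member of $\mathcal P$.

### D. Clustering the layers and fitting the subspaces

An estimate with small Frobenius error may still miss some directions of a subspace entirely. Algorithm 2 recovers them by a version of regularized orthogonal iteration [11], [3] that retains the initial estimates at every step.

**Algorithm 2.** Put $T=\lfloor\log_2K\rfloor+1$ and $q=1/(2T+4)$.

1. Assign each triple $(i,j,l)$, $i<j$, independently to part $0$ with probability $1/2$, or to one of parts $1,\dots,T+2$ with probability $q$ each. Let $\mathbf A_t$ retain the entries of $\mathbf A$ in part $t$, multiplied by $1/q$ if $t\ge1$.
2. Apply Algorithm 1 to $\mathbf A_0$ and the class $\{\mathbf P'/2:\mathbf P'\text{ satisfies A1–A5}\}$. Let $\widetilde{\mathbf P}$ be twice its output, with bases $\widetilde U^{(1)},\dots,\widetilde U^{(M)}$.
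3. Set $\hat s(l)=\arg\max_m\|(\widetilde U^{(m)})^TA_{T+1}^{(l)}\widetilde U^{(m)}\|_F$.
4. For each $m$, start from $U_0=\widetilde U^{(m)}$. For $t=1,\dots,T$, put $H_t=[\widetilde U^{(1)}|\cdots|\widetilde U^{(M)}|U_{t-1}]$. Let $U_t$ minimize
$$\big\|(I-UU^T)\,[A_t^{(l)}H_t]_{\hat s(l)=m}\big\|$$
over matrices $U$ with $K$ orthonormal columns and $\|U\|_{2,\infty}^2\le\nu$.
5. Return $\hat s$, $\check U^{(m)}=U_T$, and $\check Q^{(l)}=(\check U^{(m)})^TA_{T+2}^{(l)}\check U^{(m)}$ for $m=\hat s(l)$.

The last procedure splits the nodes. This removes the bias caused by splitting entries and by the missing diagonal.

**Algorithm 3.**

1. Assign nodes independently and uniformly to sets $I_1,I_2,I_3$.
2. Run Algorithm 2 on the network induced by $I_1$, with parameters $\lambda/4,\ 4\kappa,\ 4\mu,\ \gamma/2,\ 4C_0,\ 2\tau_0$. For each $m$, compute
$$X=\sum_{\hat s(l)=m}A^{(l)}(I_2\cup I_3,\,I_1)\,\check U^{(m)}\check Q^{(l)}.$$
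3. Exchange $I_1$ and $I_3$ to obtain $X'$, matching the labels of the two runs.
4. Extend $X$ to the rows $I_1$ by $X'_{I_1}(X'_{I_2})^+X_{I_2}$. Return $\hat s$ and an orthonormal basis $\widehat U^{(m)}$ of the columns of the extended matrix.

## III. Theoretical analysis

### A. Error measures

We use the subspace losses of [1], after the best relabeling of the groups:
$$R_{U,\max}=\max_m\|\sin\Theta(\widehat U^{(m)},U^{(m)})\|,\qquad R_{U,ave}^2=\frac1M\sum_m\|\sin\Theta(\widehat U^{(m)},U^{(m)})\|_F^2,$$
$$R_{U,2,\infty}=\max_m\ \min_{O^TO=I}\|\widehat U^{(m)}O-U^{(m)}\|_{2,\infty}.$$
Define also
$$\psi=d\Big(1+\frac{LK}n\Big)\log^3n,\qquad \chi=\frac d{\lambda^2}\Big(\frac1L+\frac Kn\Big).$$

### B. The accuracy of tensor estimation

**Theorem 1.** *Let $\mathcal P$ be a class satisfying A1–A3, let $\mathbf P\in\mathcal P$, and let $\widehat{\mathbf P}$ be given by Algorithm 1. With high probability,*
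$$\|\widehat{\mathbf P}-\mathbf P\|_F^2\le CK\psi=C\,\frac dn\,(nK+LK^2)\log^3n.\tag{5}$$
*On the same event,*
$$\sum_l\|V^T(\widehat P^{(l)}-P^{(l)})W\|_F^2\le Ck\psi\tag{6}$$
*for all $k\le2K$ and all $V,W$ with at most $k$ orthonormal columns and $\|W\|_{2,\infty}^2\le\nu$.*

Inequality (6) says that the error cannot concentrate on a few directions. This is what makes Algorithm 2 converge.

### C. Clustering and subspace fitting errors

**Theorem 2.** *Let A1–A5 hold, and let $\chi\log^3n\le c_0$ for a sufficiently small constant $c_0$. With high probability, Algorithm 3 returns $\hat s=s$ up to relabeling, and*
$$R_{U,\max}\le C\sqrt{\frac{d\log n}{L\lambda^2}},\qquad R_{U,2,\infty}\le C\sqrt{\frac Kn}\sqrt{\frac{d\log n}{L\lambda^2}}.$$
*Moreover, $\mathbb E R_{U,ave}^2\le CKd/(L\lambda^2)$.*

### D. Lower bounds

**Theorem 3.** *Let $n,K,L$ satisfy A1, with $K\ge2$ a power of two, $n$ divisible by $2K$, and $d\le n/(2K)$. Choose $r\in\{1,2,4,\dots,K/2\}$ and put $\lambda=d/(4\sqrt r)$.*

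*Consider the networks satisfying A1–A4 with $M=1$, $\mu=9$, $\kappa=3$ and all expected degrees at least $d/4$. For any estimators, each of the following inequalities holds with probability at least $1/2$ for some such network:*
$$\|\widehat{\mathbf P}-\mathbf P\|_F^2\ge cLK\lambda^2\min(1,\chi),\qquad R_{U,ave}^2\ge cK\min\Big(1,\frac d{L\lambda^2}\Big).$$
*If $r=1$, the network can be taken binary.*

Note that $LK\lambda^2\chi=(d/n)(nK+LK^2)$. In the range of Theorem 3, it follows that:

- Bound (5) is minimax up to $\log^3n$ whenever it improves on the error bound $LKd^2$ of the zero estimator.
- The bound on $\mathbb ER_{U,ave}^2$ is minimax up to a constant.
- The condition $\chi\to0$ is necessary for consistent estimation of $\mathbf P$. If $LK\le n$, it is also necessary for $R_{U,ave}^2/K\to0$.

We do not claim that this condition is necessary for clustering alone.

### E. Binary versus signed networks

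Let $\mathcal E$ be the expected total number of edges in all layers.

**Corollary 1.** *Let A1–A4 hold, and let the average expected degree of every layer be at least $\gamma d$. With high probability, Algorithm 1 satisfies*
$$\frac{\|\widehat{\mathbf P}-\mathbf P\|_F^2}{\|\mathbf P\|_F^2}\le\frac{C\log^3n}{\mathcal E}\times\begin{cases}n+LK&\text{for binary networks},\\ nK+LK^2&\text{for signed networks}.\end{cases}$$
*If A5 also holds and the right side is below a small constant, the conclusions of Theorem 2 hold. In the setting of Theorem 3, neither bound, capped at one, can be improved by more than a factor $C\log^3n$.*

**Remark 1. Comparison with earlier rates.** Since $K\lambda^2\le\|P^{(l)}\|_F^2\le\rho nd$, the binary networks of Corollary 1, for which $\lambda\asymp d$, all have $\rho\gtrsim Kd/n$. The rate $\rho(nK+LK^2)$ therefore loses a factor of $K$ on every one of them.

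For example, take $K=n^{1/3}$ and $L=n^{2/3}$, and ignore logarithms. Corollary 1 needs $n$ edges in the binary case. Parameter counting needs $n^{4/3}$, and layerwise embedding needs $n^{5/3}$. Sums of squared adjacency matrices also need $n^{4/3}$: when $Ld^2\to0$, most nodes start no two-step path within a layer, so their rows vanish off the diagonal.

**Remark 2. The role of signs.** Corollary 1 compares two models. It is consistent with the finding in [1] that erasing observed signs is harmful, since the entrywise absolute value of $P^{(l)}$ need not have low rank. Signs enter our rates only through $d/\lambda$, which measures the cancellation within a layer.

## Appendix. Proofs

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Start with $X=V$. For a unit vector $u$, let $z$ be $Xu$ with each entry rounded toward zero to a multiple of $\eta$. While some $u$ gives $\|z\|>\delta$, replace $X$ by $X-zu^T$.

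Since $\langle z,Xu\rangle\ge\|z\|^2$, each step lowers $\|X\|_F^2$ by at least $\|z\|^2$. Initially $\|X\|_F^2\le k$, so there are at most $k/\delta^2$ steps. At the end,
$$V=ZY+X.$$
The columns of $Z$ are the vectors $z$, and the rows of $Y$ are the vectors $u^T$. We have $\|Z\|_F^2\le k$, and $X$ is $(\eta,\delta)$-flat by the stopping rule.

The integer matrix $Z/\eta$ has no zero column, and its absolute entries sum to at most $k/\eta^2$. List these units column by column, recording for each its row, its sign, and whether it begins a column. This shows that there are at most $(4n+1)^{k/\eta^2}$ possible matrices $Z$.

Round the at most $k^2/\delta^2$ entries of $Y$ down to multiples of $\delta^2k^{-3/2}$. Place two matrices in the same cell if they have the same $Z$ and the same rounded $Y$. The number of cells is as claimed. Within a cell,
$$V-V'=Z(Y-Y')+X-X',\qquad \|Z(Y-Y')\|\le\sqrt k\cdot\frac k\delta\cdot\delta^2k^{-3/2}=\delta.$$
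Hence $V-V'$ is $(2\eta,3\delta)$-flat. ∎

**Proof of Lemma 2.** Put $\delta=\alpha\sqrt{k/K}/(20J)$.

*One scale.* For $\eta>0$, we construct a set $\mathcal N_\eta$ with
$$\log|\mathcal N_\eta|\le C\big[k(1+L\nu)\eta^{-2}+k^2\delta^{-2}\big]\log n\tag{7}$$
such that every $\mathbf G\in\mathcal T_k$ has a decomposition
$$\mathbf G=\mathbf G^\circ+\mathbf x+\mathbf y,\qquad\mathbf G^\circ\in\mathcal N_\eta,\quad\|\mathbf x\|_\diamond\le5\eta,\quad\|\mathbf y\|_F\le6\delta.\tag{8}$$

Choose a representative of each cell of Lemma 1, with squared row norms at most $\nu$ whenever the cell has such a member. Let $V^\circ$ and $W^\circ$ represent $V$ and $W$. Then
$$G^{(l)}=(V-V^\circ)B^{(l)}W^T+V^\circ B^{(l)}(W-W^\circ)^T+V^\circ B^{(l)}(W^\circ)^T.$$
Column $j$ of the first term is $(V-V^\circ)u_{lj}$, where $\sum_{l,j}\|u_{lj}\|^2\le1$. By flatness and (3), this term is the sum of a tensor of $\diamond$-norm at most $2\eta$ and a tensor of Frobenius norm at most $3\delta$. The same argument applies to the rows of the second term.

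For the third term, regard $\mathbf B=(B^{(l)})_l$ as a Euclidean vector of norm at most one. Let $f_{lij}$ be the unit vector whose only nonzero slot, the $l$th, is the outer product of the normalized rows $V^\circ(i,:)$ and $W^\circ(j,:)$. Zero rows are ignored. Put $\xi=\eta/\sqrt{Lk\nu}$.

Start with residual $\mathbf B$. While its inner product with some $\pm f_{lij}$ exceeds $\xi$, subtract $\pm\xi f_{lij}$. Each step lowers the squared norm by at least $\xi^2$. The sum $\mathbf B^\circ$ of the subtracted vectors therefore takes at most $(2n^2L+1)^{1/\xi^2}$ values, given $V^\circ$ and $W^\circ$. At the end,
$$\big|[V^\circ(B^{(l)}-B^{\circ(l)})(W^\circ)^T](i,j)\big|\le\xi\sqrt\nu\,\|V^\circ(i,:)\|.$$
By (3), this error has $\diamond$-norm at most $\xi\sqrt{Lk\nu}=\eta$. The tensors with layers $V^\circ B^{\circ(l)}(W^\circ)^T$ thus satisfy (7) and (8).

*Chaining.* Put $\mathbf G_0=0$, and let $\mathbf G_a\in\mathcal N_{\eta_a}$ be given by (8) for $a\ge1$. Since $\|\mathbf G\|_\diamond\le\eta_0$, the bounds in (8) also hold at level zero. Hence $\mathbf G_a-\mathbf G_{a-1}$ is within Frobenius distance $12\delta$ of a tensor of $\diamond$-norm at most $15\eta_a$.

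For each pair $(\mathbf G_{a-1},\mathbf G_a)$ that occurs, fix one such tensor and place it in $\mathcal G_{k,a}$. Property (i) follows from (7). By (2) and A1,
$$\|\mathbf G-\mathbf G_J\|_F\le5\sqrt n\,\eta_J+6\delta\le7\delta.$$
The total error is at most $(12J+7)\delta\le\alpha\sqrt{k/K}$, which proves (ii). ∎

### B. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Fix $\mathbf g\in\mathcal G_{k,a}$ and abbreviate $v=v_a$, $h=h_{k,a}$, $\beta=\sqrt{v/h}$. The variable $\langle\mathbf A-\mathbf P,\bar{\mathbf g}\rangle_0$ is a sum of independent centered terms bounded by $2\beta$. By (2), its variance is at most $2v$. Bernstein's inequality bounds its absolute value by $6\sqrt{vh}$ with probability at least $1-2e^{-2h}$.

By a union bound, $\mathbf P$ satisfies (4) with probability at least $1-4KJe^{-\log^3n}$. We work on this event and put $\boldsymbol\Delta=\widehat{\mathbf P}-\mathbf P$.

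Entrywise, $|\mathbf g-\bar{\mathbf g}|\le\mathbf g^2/\beta$. Thus (2) gives $|\langle\mathbf P',\mathbf g-\bar{\mathbf g}\rangle_0|\le\sqrt{vh}$ for every $\mathbf P'\in\mathcal P$. It follows that
$$|\langle\boldsymbol\Delta,\mathbf g\rangle_0|\le14\sqrt{v_ah_{k,a}}.$$
Since $\sum_{a\ge1}\eta_a\le\sqrt\nu$ and $K\nu\le\mu C_0$, we have $\sum_a\sqrt{v_ah_{k,a}}\le C\sqrt{k\psi}$. Lemma 2(ii) now yields
$$|\langle\boldsymbol\Delta,\mathbf G\rangle_0|\le C\sqrt{k\psi}+\frac1{8M}\sqrt{\frac kK}\,\|\boldsymbol\Delta\|_F,\qquad\mathbf G\in\mathcal T_k.\tag{9}$$

We next express $\boldsymbol\Delta$ through such tests. On the layers with label $m$ in $\mathbf P$ and label $m'$ in $\widehat{\mathbf P}$, write
$$\Delta^{(l)}=\Delta^{(l)}\Pi_m+\widehat P^{(l)}(I-\Pi_m).$$
The two terms are orthogonal. Their rows and columns lie in the sum of the true and fitted subspaces, which has dimension at most $2K$. The rows of the first term and the columns of the second lie in subspaces satisfying A2.

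Hence $\boldsymbol\Delta$ is a sum of at most $2M^2$ orthogonal tensors. Each belongs to $\mathcal T_{2K}$ after division by its Frobenius norm and, possibly, transposition. Their norms sum to at most $\sqrt2M\|\boldsymbol\Delta\|_F$.

In particular, $\|\boldsymbol\Delta\|_\diamond\le\sqrt{2\nu}\,M\|\boldsymbol\Delta\|_F$. By (2), the diagonal contributes at most $\sqrt2M\nu\|\boldsymbol\Delta\|_F$ to $\langle\boldsymbol\Delta,\mathbf G\rangle$. Since $\nu\sqrt K\to0$, inequality (9) becomes
$$|\langle\boldsymbol\Delta,\mathbf G\rangle|\le C\sqrt{k\psi}+\frac1{4M}\sqrt{\frac kK}\,\|\boldsymbol\Delta\|_F,\qquad\mathbf G\in\mathcal T_k.\tag{10}$$

Apply (10) with $k=2K$ to each piece of $\boldsymbol\Delta$. Transposition does not matter, because $\boldsymbol\Delta$ has symmetric layers. We get
$$\|\boldsymbol\Delta\|_F^2\le C\sqrt{K\psi}\,\|\boldsymbol\Delta\|_F+\tfrac12\|\boldsymbol\Delta\|_F^2,$$
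which proves (5). Substituting (5) into (10) and maximizing over $\mathbf B$ proves (6). ∎

**Proof of Theorem 2.** Matrix Bernstein's inequality [19] and A2 give, with high probability,
$$\big\|(U^{(m)}_{I_b})^TU^{(m')}_{I_b}-\tfrac13(U^{(m)})^TU^{(m')}\big\|\le C\sqrt{\nu\log n}=o(1)\tag{11}$$
for all $b,m,m'$. Also $|I_b|\ge n/4$ with high probability. The induced networks therefore satisfy A1–A5 with the parameters specified in Algorithm 3, and $\chi$ increases by a factor of at most 64.

Lemma 3 below applies to both runs, with a small constant $\epsilon$. In particular, both recover $s$.

Fix $m$ and omit it from the notation. Given the first run,
$$\mathbb EX=U_{I_2\cup I_3}\Gamma,\qquad\Gamma=\sum_{s(l)=m}Q^{(l)}O\check Q^{(l)},\qquad O=U_{I_1}^T\check U.$$
By (11) and Lemma 3, the singular values of $O$ lie in $[\sqrt3/4,1]$. The symmetric matrix $S_l=O^TQ^{(l)}O$ thus has singular values in $[3\lambda/16,\kappa\lambda]$, and $\|\check Q^{(l)}-S_l\|\le\epsilon\lambda$. Since
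$$O^T\Gamma=\sum_lS_l^2+\sum_lS_l(\check Q^{(l)}-S_l),$$
we obtain $\sigma_{\min}(\Gamma)\ge cL\lambda^2$.

Write $X=(U_{I_2\cup I_3}+N_1)\Gamma$ and put $\theta^2=d\log n/(L\lambda^2)$. The assumption on $\chi$ gives $\theta\to0$ and $Ld\ge\log n$. The edges leaving $I_1$ are independent of the first run. Applying Lemma 4(c) to these edges, with $H_l$ proportional to $\check U\check Q^{(l)}$, gives
$$\|N_1\|\le C\theta,\qquad\|N_1\|_{2,\infty}\le C\sqrt\nu\,\theta\tag{12}$$
with high probability. Conditionally on a successful first run, it also gives $\mathbb E\|N_1\|_F^2\le CKd/(L\lambda^2)$. In the same way, $X'=(U_{I_1\cup I_2}+N_3)\Gamma'$ with $\Gamma'$ invertible and the same bounds on $N_3$.

The rows added in Step 4 equal $(U+N_3)_{I_1}(I+F)\Gamma$, where
$$F=\big((U+N_3)_{I_2}\big)^+(N_1-N_3)_{I_2}.$$
By (11), the pseudoinverse has norm at most 3. The extended matrix is therefore $(U+N)\Gamma$, where $N$ satisfies (12) and $\|N\|_F\le C(\|N_1\|_F+\|N_3\|_F)$.

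Up to rotation, $\widehat U=(U+N)\big[(U+N)^T(U+N)\big]^{-1/2}$. The last factor is $I+O(\theta)$ in spectral norm. This proves both high-probability bounds and shows that $\|\sin\Theta(\widehat U,U)\|_F\le C\|N\|_F$.

For the expectation, take $\tau\ge\tau_0+1$. The exceptional event contributes at most $Kn^{-\tau}\le Kd/(L\lambda^2)$, because $\lambda\le d\le n$. ∎

**Proof of Theorem 3.** *Construction.* Divide the nodes into two halves, and each half into $K/2$ communities of even size $w=n/K$. Let $Z$ be the community indicator matrix of one half. Let $S$ be block diagonal of order $K/2$, with Hadamard blocks of order $r$. Put $p=d/(2rw)\le1/4$.

Each layer is bipartite between the halves, with off-diagonal block
$$p\,X^{(l)}Z^T,\qquad X^{(l)}=ZS+\delta D^{(l)}.$$
The matrix $D^{(l)}$ has entries $\pm1$ on the support of $ZS$ and is zero elsewhere. We use two families.

- *Family I.* Here $D^{(l)}=D$ for all $l$. Nodes in each community are paired, and paired rows are opposite, so $Z^TD=0$. There are $N_0=nr/4$ free signs, in blocks of size $(wr/2)\times r$.
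- *Family II.* Here $D^{(l)}=ZF^{(l)}$, where $F^{(l)}$ has the support of $S$. There are $N_0=LKr/2$ free signs, in blocks of size $r\times r$. We use this family only if $LK\ge n$.

In both cases $N_0\ge n/4$, and all layers of a network share one column space.

For an absolute constant $C_1\ge1$, at least 99% of the $a\times r$ sign matrices with $a\ge r$ have norm at most $C_1\sqrt a$ [21, Theorem 4.4.5]. Retain the sign patterns all of whose blocks have this property. There are at least $(1.98)^{N_0}$ of them, and they satisfy $\|D^{(l)}\|\le C_1\sqrt{wr}$.

A Hamming ball of radius $N_0/4$ contains at most $2^{N_0}e^{-N_0/8}$ patterns. We can therefore select at least $e^{N_0/10}$ retained patterns at mutual distance at least $N_0/4$.

Take $\delta\le1/(2C_1)$. The singular values of $X^{(l)}$ then lie in $[\frac12\sqrt{wr},\frac32\sqrt{wr}]$, and its rows have norm at most $\frac32\sqrt r$. This verifies A2 with $\mu=9$ and A4 with $\kappa=3$. All expected degrees lie in $[d/4,d]$. The signs of the entries do not depend on the pattern, and for $r=1$ we take $S=I$, so the network is binary.

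*Separation.* Two selected tensors differ by $2\delta p$ on at least a quarter of their $Lnrw$ nonzero entries. Hence
$$\|\mathbf P-\mathbf P'\|_F^2\ge\delta^2p^2Lnrw=4\delta^2LK\lambda^2.$$

In Family I, let $\Pi'$ project onto the columns of $X'=ZS+\delta D'$. Since $Z^TD'=0$, we have $\sigma_{\min}(X')\ge\sqrt{wr}$. If $Z^Ty=0$, then
$$\|\Pi'y\|\le\frac{\delta\|D'\|}{\sqrt{wr}}\,\|y\|\le\frac{\|y\|}2.$$
Therefore
$$\|(I-\Pi')X\|_F^2=\delta^2\|(I-\Pi')(D-D')\|_F^2\ge c\delta^2nr.$$
Dividing by $\|X\|^2\le9wr/4$ shows that the two subspaces have $\|\sin\Theta\|_F^2\ge c\delta^2K$.

*Information.* Since signs agree, the Kullback–Leibler divergence between two selected networks is a sum of Bernoulli divergences. It is at most $C\delta^2pLnrw\le C\delta^2Lnd$. Choose
$$\delta^2=c\min\{1,N_0/(Lnd)\}$$
with $c$ small. By Fano's inequality [20], every test misidentifies some selected pattern with probability at least $1/2$.

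The ratio $N_0/(Lnd)$ equals $d/(64L\lambda^2)$ in Family I and $dK/(32n\lambda^2)$ in Family II. The separation bounds now give both claims. ∎

### C. Proof of Corollary 1

We have $\|\mathbf P\|_F^2\ge LK\lambda^2$ and $\mathcal E\asymp nLd$. By (5), the relative error is at most $C\chi\log^3n$, and
$$\chi\asymp\Big(\frac d\lambda\Big)^2\,\frac{n+LK}{\mathcal E}.$$
For a binary layer, $\kappa\lambda\ge n^{-1}\mathbf 1^TP^{(l)}\mathbf 1\ge\gamma d$, so $d/\lambda\le C$. For a signed layer,
$$\gamma nd\le\sum_{i,j}|P^{(l)}(i,j)|\le n\|P^{(l)}\|_F\le n\kappa\lambda\sqrt K,$$
so $d/\lambda\le C\sqrt K$. These inequalities give the upper bounds and the condition of Theorem 2. The lower bounds are Theorem 3 with $r=1$ and $r=K/2$. ∎

### D. Proofs of supplementary statements

**Lemma 3.** *Let A1–A5 hold and fix a sufficiently small $\epsilon>0$. If $\chi\log^3n\le c_0(\epsilon)$, then with high probability Algorithm 2 gives, after relabeling, $\hat s=s$ and*
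$$\|\sin\Theta(\check U^{(m)},U^{(m)})\|\le\tfrac12,\qquad\|\check Q^{(l)}-(\check U^{(m)})^TP^{(l)}\check U^{(m)}\|\le\epsilon\lambda,\quad m=s(l).$$

**Proof.** *Concentration.* The tensor $\mathbf A_0$ follows model (1) with probability tensor $\mathbf P/2$. Theorem 1 therefore applies to $\boldsymbol\Delta=\widetilde{\mathbf P}-\mathbf P$. Since $\psi=L\lambda^2\chi\log^3n$, for small $c_0$ we may replace $C\psi$ in (5) and (6) by $\epsilon^2\lambda^2\gamma L$.

Given the partition in Step 1, the tensors $\mathbf A_t$ are independent. For $t\ge1$, the conditional mean of $A_t^{(l)}$ is $P^{(l)}-\operatorname{diag}P^{(l)}$ plus a symmetric matrix determined by the partition. Its upper triangular entries are independent, centered and bounded by $|P^{(l)}(i,j)|/q$.

We have $\|P^{(l)}\|_{2,\infty}\le\kappa\lambda\sqrt\nu$ and $1/q\le C\log n$. By matrix Bernstein's inequality, with high probability all these conditional means are within $C\lambda\sqrt\nu\log^2n=o(\lambda)$ of $P^{(l)}$ in spectral norm.

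Now apply Lemma 4(a) and (b), given the partition, with $b=1/q$. Because $\lambda\le d$, the hypothesis also gives $(1/L+\nu)\log^3n\le Cc_0\lambda$, which controls the second terms in those bounds. Every matrix $H$ that multiplies $\mathbf A_t$ in Steps 3–5 depends only on other parts. Hence, with high probability,
$$\big\|[(A_t^{(l)}-P^{(l)})H]_l\big\|\le\epsilon\lambda\sqrt{\gamma L},\qquad\max_l\|H^T(A_t^{(l)}-P^{(l)})H\|\le\epsilon\lambda.\tag{13}$$
The second inequality gives the claim about $\check Q^{(l)}$.

*Clustering.* By (5), group $m$ contains a layer with $\|\Delta^{(l)}\|_F\le\epsilon\lambda\sqrt K$. If $\widetilde U$ is the basis fitted to this layer, then
$$\lambda\|\sin\Theta(\widetilde U,U^{(m)})\|_F\le\|(I-\widetilde U\widetilde U^T)P^{(l)}\|_F\le\epsilon\lambda\sqrt K.$$
By A5, different groups receive different bases when $2\epsilon<\sqrt\gamma$. Relabel accordingly.

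By (13), the score of label $m'$ in Step 3 differs from $\|\Pi_{m'}P^{(l)}\Pi_{m'}\|_F$ by at most $C\epsilon\lambda\sqrt K$. For $m'=s(l)$ this quantity equals $\|P^{(l)}\|_F$. For other labels it is at most
$$\big(\|P^{(l)}\|_F^2-\gamma K\lambda^2\big)^{1/2}\le\|P^{(l)}\|_F-\frac{\gamma\lambda\sqrt K}{2\kappa}.$$
Thus $\hat s=s$ when $\epsilon$ is small.

*Missed directions.* Fix $m$, let $\mathcal U$ be the range of $U^{(m)}$, and restrict sums to $s(l)=m$. Put $X_t=[P^{(l)}H_t]_l$. Since $U^{(m)}$ is feasible in Step 4, inequality (13) gives
$$\|(I-U_tU_t^T)X_t\|\le2\epsilon\lambda\sqrt{L_m}.$$

Let $V_t$ be an orthonormal basis for the eigenvectors of $X_tX_t^T$ in $\mathcal U$ with eigenvalue below $16\epsilon^2\lambda^2L_m$. Let $k_t$ be their number, and put $k_0=K$. A unit vector $u\in\mathcal U$ orthogonal to $V_t$ equals $X_ty$ with $\|y\|\le(4\epsilon\lambda\sqrt{L_m})^{-1}$. It therefore satisfies
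$$\|(I-U_tU_t^T)u\|\le\tfrac12.\tag{14}$$

We show that $k_t\le k_{t-1}/2$. Let $W$ be an orthonormal basis for the eigenvectors of $\Pi_mH_tH_t^T\Pi_m$ in $\mathcal U$ with eigenvalue at most $\epsilon$. By (14) at step $t-1$, it has at most $k_{t-1}$ columns; for $t=1$ this is immediate. For $x\in\mathcal U$,
$$\|x\|^2\le\|W^Tx\|^2+\epsilon^{-1}\|H_t^Tx\|^2.$$
Apply this to the columns of $P^{(l)}V_t$, sum over $l$, and use A4:
$$L_m\lambda^2k_t\le\sum_l\|V_t^TP^{(l)}W\|_F^2+16\epsilon\lambda^2L_mk_t.$$

The matrix $H_t$ contains all the initial bases, so $\|\widetilde P^{(l)}W\|\le\kappa\lambda\sqrt\epsilon$. The columns of $W$ lie in $\mathcal U$, so $\|W\|_{2,\infty}^2\le\nu$ and (6) applies. Writing $\mathbf P=\widetilde{\mathbf P}-\boldsymbol\Delta$, we obtain
$$\sum_l\|V_t^TP^{(l)}W\|_F^2\le2\kappa^2\epsilon\lambda^2L_mk_t+2\epsilon^2\lambda^2L_m\max(k_t,k_{t-1}).$$

For small $\epsilon$, the last two displays give $k_t\le\frac12\max(k_t,k_{t-1})$, and hence $k_t\le k_{t-1}/2$. Since $2^T>K$, we have $k_T=0$. Inequality (14) then holds on all of $\mathcal U$. ∎

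**Lemma 4.** *Let $\Xi^{(l)}$, $l\le L\le n^{\tau_0}$, be symmetric with zero diagonal. Suppose their upper triangular entries are independent, centered and bounded by $b$, and the variances in each row sum to at most $b^2d$. Let $H,H_l$ be fixed $n\times k$ matrices, $k\le Cn$, with spectral norm at most one and squared row norms at most $\nu\le1$. With high probability:*

*(a)* $\|[\Xi^{(l)}H]_l\|\le Cb\big(\sqrt{d(1+L\nu)\log n}+\sqrt\nu\log n\big)$.

*(b)* $\max_l\|H^T\Xi^{(l)}H\|\le Cb\big(\sqrt{d\nu\log n}+\nu\log n\big)$.

*(c) For $N=\sum_l\Xi^{(l)}H_l$, both $\|N\|$ and $\nu^{-1/2}\|N\|_{2,\infty}$ are at most $Cb\big(\sqrt{Ld\log n}+\log n\big)$. In addition, $\mathbb E\|N\|_F^2\le b^2Ldk$.*

**Proof.** We use the following form of matrix Bernstein's inequality [19]. Let $Y_e$ be independent centered matrices of dimensions polynomial in $n$, with $\|Y_e\|\le R$. Let $v$ bound both $\|\sum\mathbb EY_eY_e^T\|$ and $\|\sum\mathbb EY_e^TY_e\|$. Then, with high probability,
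$$\Big\|\sum Y_e\Big\|\le C\big(\sqrt{v\log n}+R\log n\big).$$

Let $h_j^T$ be row $j$ of $H$ or $H_l$. Up to the scalar $\Xi^{(l)}(i,j)$, the summands are $e_ih_j^T+e_jh_i^T$ in (a) and (c), placed in block $l$ for (a). In (b) they are $h_ih_j^T+h_jh_i^T$.

Use $(X+Y)(X+Y)^T\preceq2XX^T+2YY^T$, together with $\sum_jh_jh_j^T\preceq I$ and $\|h_j\|^2\le\nu$. This gives the following parameters.

| Matrix | $v/b^2$ | $R/b$ |
|---|---|---|
| $[\Xi^{(l)}H]_l$ | $2d(1+L\nu)$ | $2\sqrt\nu$ |
| $H^T\Xi^{(l)}H$ | $2d\nu$ | $2\nu$ |
| $N$ | $2Ld$ | $2\sqrt\nu$ |
| one row of $N$ | $Ld\nu$ | $\sqrt\nu$ |

Union bounds over layers and rows prove the high-probability claims. Summing the variances of the entries of $N$ proves the expectation bound. ∎
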